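# Short proofs for task colocation in the side-effects performance model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tasks that share a machine in a data center slow each other down. Pascual and Rzadca model this interference by giving each task a size and a type. For linear costs, they show that minimizing the total cost is strongly NP-hard, but polynomial when the number of machines $m$ and the number of types $T$ are fixed, because some optimal allocation is ordered by size within each type. We give short proofs of these results. Once we fix how many tasks of each type every machine receives, the cost is a sum of sizes multiplied by fixed prices, so sorting minimizes it. This yields the ordering property directly. For $n$ tasks given in order of size and $m\ge2$, it also lowers the number of arithmetic operations from $O(n^{(m-1)T}(m!)^{T-1})$ to $O(n^{(m-1)T})$. When $T$ is part of the input, one identity gives NP-hardness on two machines and, without the PCP theorem, NP-hardness of every constant-factor approximation on three. Another identity gives both known hardness results for increasing, strictly convex costs that can be evaluated efficiently.

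*Keywords:* Scheduling, Combinatorial optimization, Colocation, Consecutive partitions, Rearrangement inequality

## 1. Introduction

A machine in a data center commonly runs several tasks at once. How much one task disturbs another depends both on its load and on the resources it uses. [Pascual and Rzadca, 2018] describe these two features by a *size* and a *type*. They call the problem of minimizing the total disturbance Partition with Side Effects (PSE).

Their main result on the complexity of PSE is spread over several statements: Proposition 3.1 for hardness, Lemma 4.1 for structure, and Propositions 5.1 and 6.3 for the resulting algorithms. Our aim is to prove it more simply. We obtain it in the following form, for $n$ tasks, $m$ machines and $T$ types.

**Main theorem.**

1. *When $T$ is part of the input, the decision version of PSE is strongly NP-complete, even with two machines and unit sizes. Unless $P=NP$, PSE has no polynomial time $r$-approximation for any constant $r>1$, even with three machines and unit sizes.*
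2. *Every instance of PSE has an optimal allocation in which, for each type, every machine receives a consecutive block of that type's tasks in order of size.*
3. *Suppose that the tasks are given in order of size. For $m\ge2$, an optimal allocation can be found with $O(n^{(m-1)T})$ arithmetic operations. For $T=1$, it can be found with $O(n^2m)$ operations.*

The central simplification is to charge each task for the cost it *causes*, instead of the cost it suffers. This charge is the task's size times a price that depends only on how many tasks of each type share its machine. Given these numbers, we can write down a best allocation. No minimal counterexample or case analysis is needed. The second phase of the original algorithm, a search over permutations of the machines, also disappears, together with its factor $(m!)^{T-1}$. The only non-elementary facts we use are the NP-completeness of standard problems.

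Section 2 recalls the model. Section 3 proves part 1 of the theorem, Section 4 proves part 2, and Sections 5 and 6 prove part 3. Section 7 treats convex costs. Section 8 compares our proofs with earlier ones, and Section 9 concludes.

## 2. Theory: the colocation model

An instance has tasks $1,\dots,n$ and identical machines $1,\dots,m$. Task $j$ has a size $p_j\in\mathbb N$ and a type $t_j\in\{1,\dots,T\}$. There are $n^{(t)}\ge1$ tasks of type $t$. As in [Pascual and Rzadca, 2018], the numbering satisfies $p_1\ge\dots\ge p_n$.

A nonnegative integer $\alpha_{t,q}$ gives the effect of one unit of load of type $t$ on a task of type $q$. The matrix $\alpha$ need not be symmetric. An *allocation* $P$ sends each task $j$ to a machine $P(j)$. Its total cost is

$$C(P)=\sum_{i=1}^n\ \sum_{j:\,P(j)=P(i)}p_j\,\alpha_{t_j,t_i}, \tag{1}$$

where the inner sum, which includes $j=i$, is the cost of task $i$. PSE asks for an allocation of minimum total cost. The decision version asks whether this minimum is at most a given integer.

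Running times count arithmetic operations and comparisons. All numbers computed by our algorithms have polynomial length.

## 3. Complexity

With one type per task, the cost can count the monochromatic edges of a colored graph. We use two NP-complete problems [Garey et al., 1976]. Simple Max Cut asks whether the vertices of a given graph can be split into two sets with at least $K$ edges between them. 3-Colorability asks whether they can be split into three sets, none of which contains an edge.

**Proposition 3.1.** *Let $T$ be part of the input. The decision version of PSE is strongly NP-complete for $m=2$ and unit sizes. For $m=3$ and unit sizes, there is no polynomial time $r$-approximation for any constant $r>1$, unless $P=NP$.*

*Proof.* Evaluating (1) shows membership in NP. Given a graph $G=(\{1,\dots,n\},E)$, create for each vertex $i$ a task of size 1 and type $i$. Set $\alpha_{i,j}=1$ if $i<j$ and $\{i,j\}\in E$, and $\alpha_{i,j}=0$ otherwise. Then (1) reads

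$$C(P)=\bigl|\{\{i,j\}\in E:\ P(i)=P(j)\}\bigr|. \tag{2}$$

For $m=2$, the optimum is at most $|E|-K$ exactly when $G$ has a cut with at least $K$ edges. All sizes and coefficients are at most 1, so the hardness is strong.

For $m=3$, the optimum is 0 exactly when $G$ is 3-colorable. An $r$-approximation returns an allocation of cost 0 exactly in that case, so it decides 3-Colorability. □

Zero costs are not essential here. Replace each coefficient $\alpha_{i,j}$ by $1+\lceil r\rceil n^2\alpha_{i,j}$. Proper colorings then cost at most $n^2$, and all other allocations cost more than $rn^2$.

## 4. The ordered sizes property

List the tasks of each type by increasing index. We call an allocation *consecutive* if every machine receives a contiguous, possibly empty, block of each list.

The OrS (Ordered Sizes) property of Pascual and Rzadca requires that, whenever tasks $s,x,l$ of one type satisfy $p_s<p_x<p_l$ and $s,l$ share a machine, $x$ is also on that machine. A consecutive allocation has this property, since $x$ lies between $l$ and $s$ in the list.

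The *shape* of an allocation is the matrix $N=(n_{k,t})$, where $n_{k,t}$ is the number of tasks of type $t$ on machine $k$. The shape determines the *prices*

$$w_{k,t}=\sum_{q=1}^T\alpha_{t,q}\,n_{k,q}.$$

We define the *sorted allocation* $P_N$ as follows. For each type $t$, visit the machines by non-decreasing price $w_{k,t}$, breaking ties by index, and give machine $k$ the next $n_{k,t}$ tasks in the list of type $t$. By construction, $P_N$ is consecutive and has shape $N$.

**Lemma 4.1.** *The allocation $P_N$ has minimum cost among the allocations of shape $N$. Hence every instance of PSE has an optimal allocation that is consecutive, and thus has the OrS property.*

*Proof.* Let $P$ have shape $N$. Exchanging the two sums in (1) gives

$$C(P)=\sum_{j=1}^n p_j\sum_{i:\,P(i)=P(j)}\alpha_{t_j,t_i}=\sum_{j=1}^n p_j\,w_{P(j),t_j}. \tag{3}$$

Fix a type $t$. Let $a_1\ge\dots\ge a_s$ be the sizes in its list, let $b_1,\dots,b_s$ be the prices that multiply them in (3), and put $a_{s+1}=0$. This type contributes

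$$\sum_{i=1}^s a_ib_i=\sum_{i=1}^s(a_i-a_{i+1})(b_1+\dots+b_i).$$

The multiset $\{b_1,\dots,b_s\}$ depends only on $N$: it consists of $n_{k,t}$ copies of $w_{k,t}$ for each $k$. In $P_N$ these prices appear in non-decreasing order, which minimizes every prefix sum $b_1+\dots+b_i$. As $a_i-a_{i+1}\ge0$, each type contributes no more in $P_N$ than in $P$. Thus $C(P_N)\le C(P)$.

For the second statement, let $N$ be the shape of an optimal allocation. □

## 5. Special case: one type

For one type, Lemma 4.1 justifies the dynamic program of [Berenbrink et al., 2006] and [Pascual and Rzadca, 2018], which we recall for completeness. Let $\sigma_x=p_1+\dots+p_x$, with $\sigma_0=0$. For $0\le x\le n$ and $2\le k\le m$, define

$$F(x,1)=\alpha_{1,1}\,x\,\sigma_x,\qquad F(x,k)=\min_{0\le y\le x}\Bigl(F(y,k-1)+\alpha_{1,1}(x-y)(\sigma_x-\sigma_y)\Bigr).$$

**Proposition 5.1.** *For $T=1$, this recurrence yields an optimal allocation in $O(n^2m)$ operations.*

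*Proof.* A machine holding the tasks $y+1,\dots,x$ contributes $\alpha_{1,1}(x-y)(\sigma_x-\sigma_y)$ to the cost. By induction on $k$, $F(x,k)$ is therefore the least cost of cutting the tasks $1,\dots,x$ into $k$ possibly empty blocks. By Lemma 4.1, $F(n,m)$ is the optimum. There are $O(nm)$ entries, each computed in $O(n)$ operations, and the minimizing values of $y$ give the blocks. □

## 6. Several types

Lemma 4.1 leaves one candidate per shape. The algorithm ShapeSort goes through all nonnegative integer matrices $N$ with $\sum_k n_{k,t}=n^{(t)}$ for every $t$. It computes $C(P_N)$ for each and returns the cheapest $P_N$.

**Proposition 6.1.** *For $m\ge2$, ShapeSort finds an optimal allocation in $O(n^{(m-1)T})$ operations. The implied constant does not depend on $m$ or $T$.*

*Proof.* Optimality follows from Lemma 4.1. Put $d=(m-1)T$. We assume $n\ge3$, since smaller instances can be solved directly in constant time.

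We first compute the prefix sums of the sizes in each list, in $O(n)$ operations. The load of any block is then one subtraction. For each shape, the prices take $O(mT^2)$ operations and sorting them takes $O(Tm\log m)$. Evaluating (3) block by block and generating the next shape take $O(mT)$. This is $O(d^2)$ per shape. Only the best allocation is written out, in $O(n)$ operations.

A shape is determined by its entries for $m-1$ machines, so the number $S$ of shapes is at most $(n+1)^d$. This already proves the bound for fixed $m$ and $T$.

For a uniform constant, the inequality of arithmetic and geometric means gives

$$S=\prod_{t=1}^T\binom{n^{(t)}+m-1}{m-1}=\prod_{i=1}^{m-1}\prod_{t=1}^T\Bigl(1+\frac{n^{(t)}}{i}\Bigr)\le\prod_{i=1}^{m-1}\Bigl(1+\frac{n}{iT}\Bigr)^T\le2\Bigl(\frac{5n}{6}\Bigr)^d.$$

The last step uses $1+n/(iT)\le5n/6$ when $iT\ge2$, and $1+n\le2\cdot5n/6$ when $i=T=1$. Since $d^2(5/6)^d$ is bounded, the total is $O(n+d^2S)=O(n^d)$. □

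The guarantee for the original algorithm, CutJuxtapose, follows too. That algorithm tries all $S$ ways of cutting the lists into $m$ blocks each, and all $(m!)^{T-1}$ ways of matching blocks of different types. Up to renaming the machines, it meets every consecutive allocation, so it is exact by Lemma 4.1.

## 7. Extension: convex costs

We now take a single type and an increasing, strictly convex function $f$ on $[0,\infty)$. If machine $k$ holds $n_k$ tasks of total size $L_k$, the cost is $\sum_k n_kf(L_k)$. Minimizing it is the problem PCSE (Partition with Convex Side Effects). Propositions 7.1 and 7.2 of [Pascual and Rzadca, 2018] establish two hardness results for PCSE by separate arguments. One lemma gives both.

**Lemma 7.1.** *Let the sizes sum to $mB$, and let $h\ge1$ be an integer. Suppose that every set of more than $h$ tasks has total size above $B$, and every set of fewer than $h$ tasks has total size below $B$. Then every allocation costs at least $nf(B)$, with equality exactly when all loads equal $B$.*

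*Proof.* Since $\sum_k n_k=n$,

$$\sum_k n_kf(L_k)-nf(B)=\sum_k(n_k-h)\bigl(f(L_k)-f(B)\bigr)+h\sum_k\bigl(f(L_k)-f(B)\bigr).$$

Each term of the first sum on the right is nonnegative, by the hypothesis and because $f$ is increasing. The loads have mean $B$, so strict convexity makes the second sum positive unless all loads equal $B$. In that case both sums vanish. □

For the complexity statement we assume, as the original reductions implicitly do, that values of $f$ can be computed, added and compared in polynomial time. Strong NP-completeness refers to polynomially bounded task sizes.

**Proposition 7.1.** *For every such increasing, strictly convex $f$, the decision version of PCSE is strongly NP-complete. It is NP-complete for $m=2$.*

*Proof.* Membership in NP follows from the assumption on $f$. We reduce from two problems of [Garey and Johnson, 1979], each time with the cost bound $nf(B)$.

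The strongly NP-complete problem 3-Partition gives $3m$ integers strictly between $B/4$ and $B/2$, with sum $mB$. It asks whether they can be split into $m$ sets of sum $B$. Take these integers as the sizes and apply Lemma 7.1 with $h=3$.

The NP-complete problem Partition gives positive integers $s_1,\dots,s_h$ with sum $2A$. It asks whether some of them sum to $A$. Take two machines, tasks of sizes $2A+s_1,\dots,2A+s_h$, and $h$ filler tasks of size $2A$. Then $B=2Ah+A$. A set of more than $h$ tasks has total size at least $2Ah+2A$, and a set of fewer than $h$ tasks has total size at most $2Ah$, so Lemma 7.1 applies.

A machine has load $B$ exactly when it holds $h$ tasks and the $s_i$ among them sum to $A$. Any solution of Partition can be completed to $h$ tasks with fillers. Hence both loads can equal $B$ exactly when the Partition instance has a solution. □

## 8. Related work

**The side-effects model.** The model is due to [Pascual and Rzadca, 2015, 2018]. The 2018 proof of the OrS property takes an optimal allocation with the fewest violating triples and shows that two exchanges within one triple both preserve the cost. The sum in its Equations (2)–(4) is a difference of two of our prices, and it was the starting point for this note.

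That proof then asserts that one of the exchanges reduces the number of violating triples. This step needs a further argument, as it fails for an arbitrary triple. With sizes $\{1,5\}$ on one machine and $\{2,3,4\}$ on another, there are three violating triples, and three remain after exchanging 3 with either 1 or 5. Lemma 4.1 needs no such count. It also handles equal sizes, for which OrS alone does not make an allocation consecutive.

**Load balancing.** For one type, on machines that may have different speeds, [Berenbrink et al., 2006] had already used a three-task exchange argument and obtained an $O(n^2m)$ dynamic program.

**Consecutive partitions.** General sufficient conditions for the existence of consecutive optimal partitions are given by [Chakravarty et al., 1985] and [Anily and Federgruen, 1991]. Fixing the cardinalities of the parts is a standard device in this literature, which is also the source of the term *shape*; see [Gao et al., 1999] for partitions with prescribed cardinalities. Matching jobs to positions with fixed weights is classical in scheduling [Horn, 1973]. The summation by parts in Lemma 4.1 is a standard proof of the rearrangement inequality [Hardy et al., 1952, Theorem 368].

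We claim none of these techniques. Our contribution is the observation that in PSE the shape decouples the types and dictates each type's order of machines, which shortens both the proof and the algorithm.

**Hardness.** Our two-machine reduction is that of [Pascual and Rzadca, 2018], rewritten with integer coefficients and verified by one identity. The reductions in Section 7 are also essentially theirs, with Lemma 7.1 replacing their analyses.

For inapproximability they invoke the APX-hardness of Min UnCut, the problem of minimizing (2) with two colors. This rests on the PCP theorem and excludes only some constant ratio, whereas their statement concerns every constant ratio. A third machine gives the full statement by elementary means. This use of coloring goes back to [Sahni and Gonzalez, 1976], and [Pascual and Rzadca, 2017] use the related Partition into Cliques problem for the maximum-cost objective.

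A recent preprint [OpenAI, 2026] states that Min UnCut is NP-hard to approximate within every constant factor. By (2), that result would extend the inapproximability to two machines. We neither use it nor prove that extension.

## 9. Discussion and conclusions

The main theorem comes from two ways of reading the cost. With one type per task, the cost counts monochromatic edges, which gives hardness. With a fixed shape, it is a sum of sizes times fixed prices, which gives the ordering property and the exact algorithms. We have not revisited the other results of Pascual and Rzadca: their dynamic program for few distinct sizes, their approximation algorithms and their experiments.

Lemma 4.1 shows that all the difficulty of PSE lies in choosing the shape. Pascual and Rzadca ask whether PSE is NP-hard for a constant number of types when $m$ is part of the input. Our arguments do not settle this question.
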